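\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{The Chooser's Advantage Can Survive Order $\sqrt m$ Spied Bits:\\ A Cube-Root Law for Divide and Choose with Comparable Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Divide and Choose, Alice cuts a cake and Bob picks a piece. Delgosha and Gohari let Alice spy on Bob's valuation at a limited rate $R$, through a spy who does not see her own valuation. They observed in a two-item example that a suitable rate cancels the advantage of choosing. We determine the worst-case order of this rate for a cake of $m$ divisible items, where $m$ is large, valuations are additive and possibly correlated, and all cuts are allowed. Call a party's expected gain above one half its surplus, and call the valuations comparable if they agree within a factor of two on each item. We construct comparable valuations for which Bob's surplus is at least twice that of an optimally spying Alice at every rate up to $c\sqrt m$. Conversely, for all comparable valuations, her surplus is at least his at every rate above $C\sqrt m$. Both facts are part of one law: for comparable valuations and $1\le R\le m/\ln^2m$, the largest possible ratio of Bob's surplus to Alice's under optimal spying is
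\[
\Theta\left(\left(\frac{m\ln(2+R^2/m)}{R^2}\right)^{1/3}\right).
\]
For $1\le R\le\sqrt m$ the law also holds without comparability. The lower bound hides Bob's surplus in the correlation between the two valuations. The upper bound uses a quantizer that lets Alice estimate Bob's value for a cut which the spy does not know.
\end{abstract}

\section{Introduction}

Whether it is better to cut a cake or to choose a piece depends on what the cutter knows. A cutter who knows the chooser's tastes can leave him exactly half of his value. A cutter who must guess often leaves him more than she gets herself. This paper asks how much information is needed to pass from the second situation to one in which the cutter does at least as well as the chooser.

\subsection{Cutting versus choosing}

Divide and Choose is the basic two-party procedure of fair division \cite{BT}. Its outcome is \emph{equitable} when the parties gain the same amount, each by their own valuation. Crawford \cite{Crawford} analyzed the cutter's advantage under complete information. McAfee \cite{McAfee} studied the version used to dissolve partnerships, in which private values favor the chooser. For several divisible items and Bayesian players, Tucker-Foltz and Zeckhauser \cite{TZ} showed that the comparison between the roles depends on the players' knowledge, on the correlation of their values and on the number of items.

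Information enters the problem in other ways as well. Br\^anzei and Nisan \cite{BN} count the bits that cooperating parties need to find an approximately fair division. In repeated cutting, the cutter can learn from the chooser's past choices \cite{BHPSW,BP}. Le Treust and Tomala \cite{LT} study rate-limited disclosure designed by the informed party. Here the information is selected by the cutter, for her own benefit.

\subsection{Motivation: the chooser's advantage measured in bits}

Our starting point is the spying model of Delgosha and Gohari \cite{DG}. A spy sees Bob's valuation and describes it to Alice at rate $R$. Her own valuation serves as side information, as in Wyner--Ziv coding \cite{WZ}. Delgosha and Gohari characterize the achievable rates and gains. In \cite[Section 2.2.1]{DG} they then compute both parties' gains for several two-item cakes when Alice spies selfishly. In one of these examples the gains cross at a rate $R_{eq}$, which can be read as the price in bits of the right to choose. Bob's gain varies irregularly with the rate in their examples, and they give no general bound on $R_{eq}$.

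One might expect a few bits to be enough. Whatever the number of items, Bob's surplus is determined by one number, namely how much he prefers one piece to the other. Once Alice knows this number, she can trim the piece he will take. However, the number depends on her cut, her cut depends on her valuation, and the spy does not see her valuation. We show that this obstacle has a polynomial cost, and we find its order.

\subsection{Our Contributions}

We consider additive valuations of $m$ divisible items, for large $m$, and allow all cuts. A party's \emph{surplus} is its expected gain minus $1/2$. The valuations are \emph{comparable} if they agree within a factor of two on every item.

\textbf{A lower bound:} We construct correlated, comparable valuations for which Bob keeps twice Alice's surplus at all rates up to $c\sqrt m$. This holds for every strategy that serves Alice at least as well as not spying, so it also applies to one-shot spying. More generally, for each $1\le R\le m/\ln^2m$ the construction makes the ratio of the surpluses under selfish spying at least a constant times
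\begin{equation}\label{eq:kappa}
\kappa=\kappa(m,R)=\left(\frac{mL}{R^2}\right)^{1/3},\qquad\text{where } L=\ln\left(2+\frac{R^2}{m}\right).
\end{equation}

\textbf{A matching upper bound:} In the same range of rates, selfish spying makes the ratio $O(\kappa)$ for all comparable valuations, and at most $1+O(\kappa)$ for arbitrary valuations. Thus the logarithm in \eqref{eq:kappa} belongs to the answer, and the worst-case equitable rate for comparable valuations is $\Theta(\sqrt m)$.

Several tools come from earlier work. The lower bound uses the fact that detecting a correlation $\rho$ between distributed strings costs order $\rho^{-2}$ bits. We derive it from the strong data processing inequality \cite{AG}, following Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. Our task is to show that no cut lets Alice avoid this detection problem, and that she declines to solve it even at rates where she could. In the upper bound, Alice applies the spy's randomized quantizer to her own valuation and subtracts. This is the correlated sampling idea in the Wyner--Ziv estimators of Mayekar, Suresh and Tyagi \cite{MST}. We arrange the thresholds in short groups, which avoids the loss of a logarithmic factor.

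\subsection{Notation and organization of the paper}

Information is measured in nats; using bits changes only the constants. Relative entropy is written $D(\cdot\|\cdot)$, and $y^+=\max(y,0)$. The usual inner product is $u\cdot v$, and for $u,v\in\mathbb R^n$ we put $\ip uv=u\cdot v/n$. All implied constants are absolute, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $1\le R\le m/\ln^2m$. We have not tried to optimize the constants or the threshold on $m$.

Section~\ref{sec:dc} gives the model, the results and the example. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. They can be read independently, and each has its own auxiliary symbols.

\section{Divide and Choose with a Spy}\label{sec:dc}

\subsection{The model}

The valuations $a$ of Alice and $b$ of Bob are vectors of $m$ nonnegative numbers with sum one. The pair $(a,b)$ is drawn from a known \emph{prior} with finite support. The prior is \emph{comparable} if $b_i/2\le a_i\le 2b_i$ for all $i$, with probability one.

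A \emph{cut} is a vector $x\in[-1,1]^m$. Its first piece contains the portion $(1+x_i)/2$ of item $i$, and its second piece contains the rest. Bob takes the piece he prefers, breaking ties in Alice's favor. Write $\chi=1$ if he takes the first piece and $\chi=-1$ otherwise. The gains of Alice and Bob are $1/2+\alpha$ and $1/2+\beta$, where
\begin{equation}\label{eq:gains}
\alpha=-\tfrac12\chi\,x\cdot a,\qquad \beta=\tfrac12\chi\,x\cdot b=\tfrac12|x\cdot b|.
\end{equation}

\begin{definition}
A \emph{strategy} consists of a random variable $U$ such that $a\to b\to U$ is a Markov chain, together with a cut $x=x(U,a)$. Its \emph{rate} is $I(U;b|a)$, and its \emph{surpluses} are $A=\E\alpha$ and $B=\E\beta$. Let $A^*(R)$ be the largest value of $A$ over strategies of rate at most $R$. A strategy attaining this maximum is \emph{selfish at rate $R$}.
\end{definition}

Private randomness can be included in $U$ at no cost in rate. By Carath\'eodory's theorem, the rate and the surpluses of any strategy can be reproduced with a finite alphabet for $U$, whose size depends only on the support of the prior. Since $\alpha$ is upper semicontinuous in $x$, selfish strategies exist. The cut $x=0$ shows that $A^*(0)\ge0$.

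The definition takes its operational meaning from \cite[Theorem 2]{DG}. For a finite set of cuts and i.i.d.\ repetitions of the game, that theorem identifies the closure of the achievable triples of spying rate and average gains with the closure of the triples $(R,\frac12+A,\frac12+B)$ for which $R>I(U;b|a)$. By the preceding paragraph, each of our strategies needs only finitely many cuts.

\subsection{Spying rate and equitability}

Recall $\kappa$ and $L$ from \eqref{eq:kappa}.

\begin{thm}[Lower bound]\label{thm:lower}
There are constants $c>0$ and $m_0$ such that the following hold for $m\ge m_0$.
\begin{enumerate}
\item[(a)] For every $1\le R\le m/\ln^2m$, there is a comparable prior under which every strategy that is selfish at rate $R$ satisfies $B\ge c\kappa A>0$.
\item[(b)] There is a comparable prior under which every strategy with rate at most $c\sqrt m$ and $A\ge A^*(0)$ satisfies $B\ge2A>0$.
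\end{enumerate}
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
There are constants $C$ and $m_0$ such that the following holds for $m\ge m_0$ and $1\le R\le m/\ln^2m$. Under any prior, every strategy that is selfish at some rate $R'\ge R$ satisfies
\[
B-A\le C\kappa(m,R)A .
\]
If moreover $a_i\ge\eta b_i$ for all $i$ with probability one, where $\eta>0$, then
\[
B\le\frac C\eta\,\kappa(m,R)A .
\]
\end{thm}

Define the \emph{equitable rate} $R_{eq}$ of a prior as the infimum of those $R\ge0$ for which every strategy that is selfish at a rate $R'\ge R$ has $B\le A$.

\begin{cor}\label{cor:law}
Let $m$ be sufficiently large.
\begin{enumerate}
\item[(a)] For $1\le R\le m/\ln^2m$, the supremum of $B/A$ over comparable priors and strategies that are selfish at rate $R$ with $A>0$ is $\Theta(\kappa)$. For $1\le R\le\sqrt m$, the same holds for the supremum over all priors.
\item[(b)] The supremum of $R_{eq}$ over comparable priors is $\Theta(\sqrt m)$.
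\end{enumerate}
\end{cor}

\begin{remark}
A one-shot spy whose message takes $\mathsf M$ values, as in \cite[Theorem 1]{DG}, defines a strategy of rate at most $\ln\mathsf M$. So Theorem~\ref{thm:lower}(b) applies to Alice's best one-shot scheme whenever $\ln\mathsf M\le c\sqrt m$. Theorem~\ref{thm:upper} concerns the mutual information constraint only. It also needs the full set of cuts, because Alice must be able to trim a piece.
\end{remark}

\begin{remark}
The second bound of Theorem~\ref{thm:upper} needs some overlap between the valuations. If the parties value disjoint fixed sets of items, then separating these sets is selfish at every rate and gives $A=B=1/2$.
\end{remark}

\subsection{The example}\label{sec:example}

Let $n=\lfloor(m-1)/4\rfloor$, and let $\delta,\rho\in(0,1]$ be parameters. Take independent uniform strings $X,Z\in\{-1,1\}^n$ and an independent bit $\xi$ with $\Prob(\xi=1)=1/5$. Given these, let $Y\in\{-1,1\}^n$ have independent coordinates with means $\rho\xi X_i$. Thus $Y$ is uniform for both values of $\xi$, and $\xi$ decides whether it is correlated with $X$.

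One item is worth $1/2$ to both parties. Another $4n$ items form two blocks of $n$ pairs. The two items of pair $i$ have the following values:
\[
\begin{array}{c|cc}
&\text{Alice}&\text{Bob}\\\hline
\text{first block}&(3\mp\delta X_i)/(24n)&(3\pm Y_i)/(24n)\\
\text{second block}&3/(24n)&(3\pm Z_i)/(24n)
\end{array}
\]
Any remaining items are worthless to both. This prior is comparable. Knowing $a$ amounts to knowing $X$, and knowing $b$ amounts to knowing $(Y,Z)$.

For a cut $x$, let $s_i$ be half the difference of its two coordinates on pair $i$ of the first block. Define $t_i$ in the same way on the second block. Put
\[
\theta=\ip sX,\qquad \ell=-12\,x\cdot a,\qquad d=12\,x\cdot(b-a)=\delta\theta+\ip sY+\ip tZ .
\]
Then \eqref{eq:gains} becomes
\begin{equation}\label{eq:example}
24\alpha=\chi\ell,\qquad 24\beta=|d-\ell|,\qquad \chi=\sgn(d-\ell)\ \text{ if }d\ne\ell .
\end{equation}
Every $s,t\in[-1,1]^n$ and $|\ell|\le2$ is realized by a cut: use $\pm s_i$ and $\pm t_i$ on the pairs, and $(\delta\theta-\ell)/6$ on the common item.

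Informally, $\ell$ is Alice's demand and $d$ is the most that Bob will concede. We will take $\delta$ of order $\sqrt{R/m}$. Alice earns $\delta$ by choosing $s=X$, but this leaves about $\rho\xi$ to Bob. Learning $\xi$ would bring her order $\rho$ at a cost of order $\rho^{-2}$ nats. On the second block, each additional nat brings her order $(Rm)^{-1/2}$. She therefore leaves $\xi$ alone if $\rho^3$ is below $(Rm)^{-1/2}$, which explains the cube root. When $\delta$ is much larger than $\rho$, a wrong guess about $\xi$ costs far more than a right one gains, and this explains the factor $L$.

\begin{remark}
In the example, $A$ is of order $\delta$ and $B$ is at least of order $\rho$. Both $\delta$ and $\rho$ tend to zero as $m$ grows, so the result concerns the ratio of the surpluses and does not give a constant additive gap. The construction uses correlated valuations with different marginals. It gives no lower bound for independent or exchangeable valuations.
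\end{remark}

\section{Proof of the Lower Bound}\label{sec:lower}

\subsection{Some lemmas}

We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_PF\le D(P\|Q)+\ln\E_Qe^F .
\end{equation}
The relative entropy of a sign with mean $y$ from a uniform sign is
\[
\psi(y)=y\artanh y-\ln\cosh(\artanh y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},
\]
where the series also covers $y=\pm1$. In particular $y^2/2\le\psi(y)\le y^2$ and $\psi(\rho y)\le\rho^2\psi(y)$. The next two lemmas are standard; for the first, see \cite{AG,HLPS}.

\begin{lem}\label{lem:sdpi}
Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ pairs of uniform signs with correlation $\rho$, and let $X\to Y\to W$. Then $I(W;X)\le\rho^2I(W;Y)$.
\end{lem}
\begin{proof}
Put $\mu_i=\E[Y_i|W,Y^{i-1}]$. The prefix $X^{i-1}$ is obtained from $Y^{i-1}$ through noise independent of $(W,Y,X_i)$. Hence
\[
I(W;X)=\sum_iI(W,X^{i-1};X_i)\le\sum_iI(W,Y^{i-1};X_i)=\sum_i\E\psi(\rho\mu_i)\le\rho^2\sum_i\E\psi(\mu_i).
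\]
The last sum equals $I(W;Y)$.
\end{proof}

\begin{lem}\label{lem:transport}
Suppose that under $Q$ the coordinates of $G\in\mathbb R^n$ are independent and centered, and each lies in an interval of length $2$. For any law $P$ and any fixed $v\in\mathbb R^n$,
\[
\E_P|\ip vG|\le\sqrt{2\ip vv\,\big(D(P\|Q)+\ln2\big)/n}.
\]
\end{lem}
\begin{proof}
Hoeffding's lemma gives $\E_Qe^{\gamma|\ip vG|}\le2e^{\gamma^2\ip vv/(2n)}$. Apply \eqref{eq:DV} and optimize over $\gamma>0$.
\end{proof}

\subsection{The parameters and two strategies}

Fix $1\le R\le m/\ln^2m$. Define $\varepsilon>0$ by $n\psi(\varepsilon)=R$, so that $\sqrt{R/n}\le\varepsilon\le\sqrt{2R/n}=o(1)$. Set
\[
\delta=20000\,\varepsilon,\qquad \lambda=\frac1{n\artanh\varepsilon},\qquad \rho=\left(\frac{\lambda L}{10}\right)^{1/3},\qquad \zeta=2\sqrt{\frac{\ln(\delta\sqrt n)}n}.
\]
For large $m$ we have $\delta\le1$ and $\varepsilon\le\artanh\varepsilon\le2\varepsilon$. Also $\delta\sqrt n\ge20000$. Therefore
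\begin{equation}\label{eq:par1}
\frac1n\le\lambda\le\frac1{\sqrt n}\le\frac\zeta2,\qquad \zeta\le\frac\delta{3000},\qquad n\delta\lambda\ge10^4,\qquad \frac\rho\delta=\Theta(\kappa).
\end{equation}
Moreover $L=O(\ln n)$, $\rho=\Omega(n^{-1/3})$, $\zeta\le2\sqrt{(\ln n)/n}$ and $\rho^2/(n\lambda)\le(L/n)^{2/3}$. Thus
\begin{equation}\label{eq:par2}
\rho=o(1),\qquad L\zeta=o(\rho),\qquad \frac{\rho^2}{n\lambda}=o(\zeta).
\end{equation}
Finally,
\begin{equation}\label{eq:h}
h:=\ln(2+2\delta/\rho)\ge L/6 .
\end{equation}
Indeed, with $z=R^2/m$ we have $(\delta/\rho)^3\ge n\varepsilon^4/L\ge z/L$ and $L^2\le2+z$. So $e^{6h}\ge64+z^2/(2+z)\ge2+z$.

We use the prior of Section~\ref{sec:example} with these values of $\delta$ and $\rho$.

\begin{lem}\label{lem:baseline}
We have $24A^*(R)\ge\delta+\varepsilon-3\zeta$ and $24A^*(0)\ge\delta-3\zeta$.
\end{lem}
\begin{proof}
Obtain $U$ by flipping each coordinate of $Z$ independently with probability $(1-\varepsilon)/2$. The rate is $n\psi(\varepsilon)=R$. Take $s=X$, $t=U$ and $\ell=\delta+\varepsilon-\zeta\in[0,2\delta]$. Given $\xi$, the $2n$ signs $X_iY_i$ and $U_iZ_i$ are independent, and $d$ has mean at least $\delta+\varepsilon$. Hoeffding's inequality gives
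\[
\Prob(d\le\ell)\le e^{-n\zeta^2/4}=\frac1{\delta\sqrt n}.
\]
By \eqref{eq:example}, $24A\ge\ell-4/\sqrt n\ge\delta+\varepsilon-3\zeta$. The second claim follows in the same way with $U$ constant, $t=0$ and $\ell=\delta-\zeta$.
\end{proof}

\subsection{A converse for all strategies}

Fix any strategy of rate at most $R$. Put $W=(U,Z)$ and
\[
R_1=I(W;Y),\qquad f=1-\E|\theta|,\qquad \Lambda=\delta f+\lambda R_1 .
\]
The quantity $\Lambda$ charges Alice for moving $s$ away from $\pm X$ and for spying on the first block. The next proposition says that she loses a fixed fraction of this charge, and that Bob keeps his surplus unless the charge is large.

\begin{prop}\label{prop:converse}
For sufficiently large $m$,
\begin{align}
24A&\le\delta+\varepsilon+6\zeta-\tfrac25\Lambda,\label{eq:convA}\\
24B&\ge\frac\rho5\left(1-\frac\Lambda\delta-\sqrt{\frac{L\Lambda}{20\rho}}\right)-\zeta-\frac\Lambda{50}.\label{eq:convB}
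\end{align}
\end{prop}

\begin{proof}
Note that $(X,\xi)\to Y\to W$, that $(Y,W)$ is independent of $\xi$, and that $s,t,\ell,\theta$ are functions of $(U,X)$.

\emph{Step 1: the information budget.} Let $P_j$ be the law of $(W,X)$ given $\xi=j$, with expectation $\E_j$. Then $P_0$ is the product of the marginals of $P_1$. By Lemma~\ref{lem:sdpi},
\begin{equation}\label{eq:KL}
D(P_1\|P_0)=I(W;X|\xi=1)\le\rho^2R_1 .
\end{equation}
It follows that $I(W;X)\le I(W;X,\xi)=I(W;X|\xi)\le\rho^2R_1$. Put $R_2=I(U,X;Z)$. Since $Z$ is independent of $(X,Y)$,
\[
R\ge I(U;Y,Z|X)=R_2+I(W;Y|X)=R_2+R_1-I(W;X)\ge R_2+(1-\rho^2)R_1 .
\]
For fixed $t\in[-1,1]^n$ and uniform $Z$,
\[
\E e^{|\ip tZ|/\lambda}\le2\cosh^n(\artanh\varepsilon)=2e^{\varepsilon/\lambda-R}.
\]
Applying \eqref{eq:DV} conditionally on $(U,X)$ and averaging, we obtain
\begin{equation}\label{eq:second}
\E|\ip tZ|\le\varepsilon+\lambda(R_2-R+\ln2)\le\varepsilon+\zeta-(1-\rho^2)\lambda R_1 .
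\end{equation}

\emph{Step 2: fluctuations on the first block.} Draw $\tilde Y$ from the law of $Y$ given $W$, conditionally independently of all other variables given $W$. Put $N=\ip s{Y-\rho\xi X}$ and $\tilde N=\ip s{\tilde Y}$. We claim that
\begin{equation}\label{eq:noise}
\E|N|\le\zeta+\frac\Lambda{50},\qquad \E|\tilde N|\le\zeta+\frac\Lambda{50}.
\end{equation}
Write $s=\omega X+v$, where $\omega\in\{-1,1\}$ is a function of $\theta$ with $\omega\theta=|\theta|$. Then $|v_i|=1-\omega s_iX_i\le2$, so $\E\ip vv\le2f$.

Apply Lemma~\ref{lem:transport} to $Y-\rho\xi X$, comparing its law given $(W,X,\xi)$ with its law given $(X,\xi)$. The mean relative entropy is $I(W;Y|X,\xi)\le R_1$. Apply it also to $\tilde Y$, comparing its law given $(W,X)$ with the uniform law. Here the mean relative entropy is $R_1$. By the Cauchy--Schwarz inequality and \eqref{eq:par1}, both $\E|\ip v{Y-\rho\xi X}|$ and $\E|\ip v{\tilde Y}|$ are at most
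\[
2\sqrt{\frac{f(R_1+\ln2)}n}\le\frac{\delta f+\lambda(R_1+\ln2)}{\sqrt{n\delta\lambda}}\le\frac{\Lambda+\zeta}{100}.
\]

It remains to treat $\omega X$. A variance bound gives $\E|\ip X{Y-\rho\xi X}|\le1/\sqrt n\le\zeta/2$. Also $\tilde Y$ is uniform and $I(X;\tilde Y)\le I(X;W)\le\rho^2R_1$. So Lemma~\ref{lem:transport}, applied conditionally on $X$, gives
\[
\E|\ip X{\tilde Y}|\le\sqrt{\frac{2\ln2}n}+\rho\sqrt{\frac{2R_1}n}\le0.6\,\zeta+\frac{\lambda R_1}{100}+\frac{50\rho^2}{n\lambda}.
\]
The last term is $o(\zeta)$ by \eqref{eq:par2}. This proves \eqref{eq:noise}.

\emph{Step 3: Alice's surplus.} By \eqref{eq:example}, we always have $24\alpha\le\min(|\ell|,|d|)$, and $24\alpha=-|\ell|$ when $|\ell|>|d|$. Define two functions of $(W,X)$ by
\[
M=\delta\,\frac{1+|\theta|}2+|\ip tZ|+4\,\E\big[|\tilde N|\,\big|\,W,X\big],\qquad w=\min\big((|\ell|-M)^+,\rho\big).
\]
If $\xi=1$, then $|d|\le M+\rho+|N|$, and hence
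\[
24\alpha\le M+w+|N|.
\]
Now condition on $\xi=0$ and on $(W,X)$. Then $Y$ has the same conditional law as $\tilde Y$, so Markov's inequality gives $|d|\le M$ with probability at least $3/4$. If $w>0$, the conditional mean of $24\alpha$ is therefore at most $-|\ell|/2\le-w/2$. If $w=0$, it is at most $M$. Since $M\ge\delta/2\ge\delta w/(2\rho)$, in both cases
\[
\E[24\alpha\,|\,W,X,\xi=0]\le M-\frac w2\left(1+\frac\delta\rho\right).
\]
Averaging over $\xi$, with $h$ as in \eqref{eq:h}, gives
\[
24A\le\E M+\E|N|+\tfrac15\big(\E_1w-e^h\E_0w\big).
\]
For $0\le y\le h$ we have $e^y-1\le ye^h$. Thus \eqref{eq:DV} with $F=hw/\rho$, followed by \eqref{eq:KL} and \eqref{eq:h}, yields
\[
\E_1w-e^h\E_0w\le\frac\rho hD(P_1\|P_0)\le\frac{6\rho^3R_1}L=0.6\,\lambda R_1 .
\]
Substituting \eqref{eq:second} and \eqref{eq:noise}, we get
\[
24A\le\delta+\varepsilon+6\zeta-\frac{\delta f}2-(0.88-\rho^2)\lambda R_1+\frac\Lambda{10}.
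\]
As $\rho=o(1)$, this implies \eqref{eq:convA}.

\emph{Step 4: Bob's surplus.} We have $24\beta=|g+\rho\xi\theta+N|$, where $g=\delta\theta+\ip tZ-\ell$ is a function of $(W,X)$. Let $\tau$ be the total variation distance between $P_0$ and $P_1$. Their minimum $P_0\wedge P_1$ has mass $1-\tau$ and lies below the law of $(W,X)$. Hence
\[
\E|g+\rho\xi\theta|\ge\frac15\int\big(|g|+|g+\rho\theta|\big)\,\mathrm d(P_0\wedge P_1)\ge\frac\rho5\int|\theta|\,\mathrm d(P_0\wedge P_1)\ge\frac\rho5(1-f-\tau).
\]
Here $f\le\Lambda/\delta$. Pinsker's inequality and \eqref{eq:KL} give $\tau^2\le\rho^2\Lambda/(2\lambda)=L\Lambda/(20\rho)$. Subtracting $\E|N|$ and using \eqref{eq:noise} proves \eqref{eq:convB}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:baseline} and \eqref{eq:convA}, every strategy of rate at most $R$ with $A\ge A^*(0)$ satisfies $0<24A\le2\delta$.

(a) For a selfish strategy, comparing Lemma~\ref{lem:baseline} with \eqref{eq:convA} gives $\Lambda\le23\zeta\le\delta/100$. By \eqref{eq:par2} and \eqref{eq:convB},
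\[
24B\ge\frac\rho5\big(0.99-o(1)\big)\ge\frac\rho{10}
\]
for large $m$. Therefore $B/A\ge\rho/(20\delta)=\Omega(\kappa)$.

(b) Build the prior for $R=c\sqrt m$, where $c\le1$. Then $L\le\ln3$ and $\kappa^3\ge(\ln2)/c^2$. By \eqref{eq:par1}, we can fix $c$ so small that $\rho\ge40\delta$ for all large $m$. If a strategy has rate at most $R$ and $A\ge A^*(0)$, then Lemma~\ref{lem:baseline} and \eqref{eq:convA} give
\[
\Lambda\le\tfrac52(\varepsilon+9\zeta)\le\delta/100 .
\]
Now \eqref{eq:convB} gives $24B\ge\rho/10\ge4\delta\ge48A$. \qed

\section{Proof of the Upper Bound}\label{sec:upper}

Fix a prior, a number $1\le R\le m/\ln^2m$, and a strategy that is selfish at rate $R'\ge R$. Let $A$ and $B$ be its surpluses, and put
\[
\lambda=A/R,\qquad \Delta=b-a .
\]
We first show that $\Delta$ is small in terms of $A$, since otherwise a different spy would serve Alice better. We then show that a short additional message lets her trim almost all the slack from Bob's piece. Since her strategy was optimal, this slack cannot be worth much to her.

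\subsection{Some lemmas}

\begin{lem}\label{lem:share}
For $r\ge0$, every strategy of rate at most $R'+r$ gives Alice surplus at most $A+\lambda r$.
\end{lem}
\begin{proof}
Let its surplus be $A'$. Use it with probability $R'/(R'+r)$, and otherwise use a constant message and the cut $0$. The resulting rate is at most $R'$. So $A'\le A(1+r/R')\le A+\lambda r$.
\end{proof}

For a cut $x$ and a real number $\ell$, define the \emph{adjusted cut}
\[
x^{(\ell)}=\frac{x-(x\cdot a+\ell)(1,\dots,1)}{1+|x\cdot a+\ell|}\in[-1,1]^m .
\]
Forming it requires no knowledge of $b$. Put
\[
d=x\cdot\Delta,\qquad \varphi(\ell)=\frac{|\ell|}{1+|x\cdot a+\ell|}.
\]

\begin{lem}\label{lem:adjust}
Let $\alpha,\beta$ be the quantities in \eqref{eq:gains} for $x$, and let $\alpha'$ be Alice's quantity for $x^{(\ell)}$. We always have $2\alpha'\ge-|\ell|$. If $\ell$ lies between $0$ and $d$, then $2\alpha'=\varphi(\ell)\ge|\ell|/2$. The function $\varphi$ is $2$-Lipschitz, and
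\[
\varphi(d)=\frac{2|\alpha+\beta|}{1+2\beta}.
\]
\end{lem}
\begin{proof}
Write $g=x\cdot a$. Then
\[
x^{(\ell)}\cdot a=\frac{-\ell}{1+|g+\ell|},\qquad x^{(\ell)}\cdot b=\frac{d-\ell}{1+|g+\ell|}.
\]
So $2\alpha'=\pm\varphi(\ell)$, with the positive sign when $\ell$ lies between $0$ and $d$. In that case $g+\ell$ lies between $x\cdot a$ and $x\cdot b$, so $|g+\ell|\le1$. The bound $|\ell|\le1+|g+\ell|$ shows that the derivative of $\varphi$ is at most $2$ in absolute value wherever it exists. The last identity follows from \eqref{eq:gains}.
\end{proof}

Suppose that $A=0$. By Lemma~\ref{lem:share}, even $U=b$ gives Alice no surplus. Lemma~\ref{lem:adjust} with $x_i=\sgn\Delta_i$ and $\ell=d$ then forces $a=b$ almost surely, so $B=-A=0$. We may therefore assume $A>0$.

\subsection{The valuations are close}

\begin{prop}\label{prop:close}
We have $\E\sum_i\min(\Delta_i^2,\lambda|\Delta_i|)=O(\lambda A)$.
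\end{prop}

\begin{proof}
Let $\sigma=19200\lambda$ and $u_i=|\Delta_i|/\sigma$. Put
\[
K=\sum_i|\Delta_i|(1-e^{-u_i}),\qquad S=\sum_i\min(\Delta_i^2,\sigma|\Delta_i|),
\]
so that $S/2\le\sigma K\le S$. Since $\sigma\ge\lambda$, it suffices to prove $\E K=O(A)$. We construct a strategy with two messages. The first selects a cut. The second estimates $K$ by a random projection, in the manner of norm sketches \cite{AMS}.

\emph{The messages.} The first message is $(b_i+\sigma E_i)_{i\le m}$, where the $E_i$ are independent with density $e^{-|y|}/2$.

For the second, let $\Phi(b)$ be the vector whose $(i,j)$ entry, for integers $0\le j\le1/\sigma$, is the length of $[0,b_i]\cap[j\sigma,(j+1)\sigma]$. Put $Q=\|\Phi(b)-\Phi(a)\|_2^2$. The grid splits the interval between $a_i$ and $b_i$ into at most $u_i+2$ parts, each of length at most $\min(|\Delta_i|,\sigma)$. Hence $S/3\le Q\le S$, which gives
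\[
\sigma K/3\le Q\le2\sigma K .
\]
The second message is $(G,\;G\cdot\Phi(b)+\sigma G_0)$, where $(G,G_0)$ is an independent standard Gaussian vector.

To bound the rate, compare the law of the messages with the law they would have if $b$ were replaced by $a$. The latter depends only on $a$, so the rate is at most the mean relative entropy between the two, namely
\[
\E\left[\sum_i(u_i+e^{-u_i}-1)+\frac Q{2\sigma^2}\right]\le\frac{2\,\E K}\sigma .
\]
Here we used $u+e^{-u}-1\le u(1-e^{-u})$.

\emph{The cut.} Alice uses $x^{(\ell)}$, where
\[
x_i=\sgn(\Delta_i+\sigma E_i),\qquad \ell=\frac{\big(G\cdot(\Phi(b)-\Phi(a))+\sigma G_0\big)^2}{200\sigma}.
\]
Condition on $(a,b)$. Then $d=x\cdot\Delta$ has mean $K$ and variance at most $2\sum_i\Delta_i^2e^{-u_i}\le2\sigma K$. The number $\ell$ is independent of $d$. Its mean $\bar\ell=(Q+\sigma^2)/(200\sigma)$ satisfies
\[
\frac K{600}\le\bar\ell\le\frac{2K+\sigma}{200},\qquad \E\ell^2=3\bar\ell^2 .
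\]
By Lemma~\ref{lem:adjust}, $2\alpha'\ge\ell/2-\frac32\ell\,\ind{d<\ell}$. If $K\ge100\sigma$, Chebyshev's inequality gives
\[
\E\big[\ell\,\ind{d<\ell}\big]\le\bar\ell\,\Prob(d<K/2)+\E\big[\ell\,\ind{\ell>K/2}\big]\le\bar\ell\left(\frac{8\sigma}K+\frac{6\bar\ell}K\right)\le\frac{\bar\ell}6 .
\]
So the conditional mean of $2\alpha'$ is at least $\bar\ell/4\ge K/2400$. If $K<100\sigma$, it is at least $-\bar\ell\ge K/2400-2\sigma$.

Averaging over $(a,b)$ and applying Lemma~\ref{lem:share}, we get
\[
\frac{\E K}{4800}-\sigma\le A+\frac{2\lambda\,\E K}\sigma=A+\frac{\E K}{9600}.
\]
Since $R\ge1$, we have $\sigma=O(A)$, and so $\E K=O(A)$.
\end{proof}

Put $\nu=\lambda\sqrt{R/m}$, so that $\nu\le\lambda$ and $m\nu^2=\lambda A$. For every real $y$ we have $|y|\le\nu+\min(y^2,\lambda|y|)/\nu$. Proposition~\ref{prop:close} therefore gives
\begin{equation}\label{eq:l1}
\E\|\Delta\|_1=O(m\nu).
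\end{equation}

\subsection{Estimating the value of a cut unknown to the spy}

From now on, $U$ and $x=x(U,a)$ belong to the fixed selfish strategy, and $d=x\cdot\Delta$. Put $t=L+3$.

\begin{prop}\label{prop:comb}
For sufficiently large $m$, one can append to $U$ a message, generated from $b$ and fresh randomness, that increases the rate by $O(\kappa R)$. From it, $U$ and $a$, Alice can compute an estimate $\hat d$ and a margin $w>0$ such that $\E w=O(\kappa A)$ and, conditionally on $(a,b,U)$,
\begin{equation}\label{eq:conf}
\Prob\big(|\hat d-d|>w\big)\le2e^{-t},\qquad \E\big(|\hat d-d|-w\big)^+\le\E w .
\end{equation}
\end{prop}

\begin{proof}
Set
\[
k=\lceil\ln m\rceil,\qquad T=\left\lceil\frac{km}{\kappa R}\right\rceil,\qquad p=\frac kT,\qquad \gamma=\sqrt{\frac t{pm}}.
\]
For large $m$, the number $\kappa R=(mRL)^{1/3}$ lies in $[m^{1/3}/2,\,m]$. Consequently
\begin{equation}\label{eq:combpar}
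2\le k\le T,\qquad \ln T\le2k,\qquad \frac{\kappa R}2\le pm\le\kappa R,\qquad \gamma k\le\frac12,\qquad k\nu\le2\lambda .
\end{equation}
The last inequality uses $R\le m/\ln^2m$.

\emph{The quantizer.} Place thresholds at the points $(jT+l)\nu$, for integers $j$ and $0\le l<k$. They form groups of $k$, repeated with period $T\nu$. Let $F$ be a right-continuous step function that increases by one at each threshold. Draw independent shifts $\theta_i$, uniform on $[0,T\nu)$. The message consists of the shifts and the values $F(b_i+\theta_i)$. Alice computes
\[
N_i=F(b_i+\theta_i)-F(a_i+\theta_i).
\]
Given $(a,b,U)$, these variables are independent and satisfy
\begin{equation}\label{eq:N}
N_i=\sgn(\Delta_i)|N_i|,\qquad \E|N_i|=\frac{p|\Delta_i|}\nu,\qquad |N_i|\le1+\frac{|\Delta_i|}\nu .
\end{equation}

\emph{The rate.} Let $J_i$ indicate that $a_i+\theta_i$ lies in $[0,k\nu)$ modulo $T\nu$, so that $\Prob(J_i=1)=p$. The shifts are independent of $(a,b,U)$, so the rate increases by at most
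\[
H(N_1,\dots,N_m\,|\,a,\theta_1,\dots,\theta_m)\le\sum_iH(N_i|J_i).
\]
Suppose that $J_i=0$ and $N_i\ne0$. Then the interval between $a_i+\theta_i$ and $b_i+\theta_i$ contains the first threshold of a group if $\Delta_i>0$, and the last threshold of a group if $\Delta_i<0$. Hence
\[
\Prob(J_i=0,\ N_i\ne0)\le\frac{\E|\Delta_i|}{T\nu}.
\]
We bound the entropy by a mean code length. When $J_i=1$, give the integer $j$ weight $e^{-|j|-1}$. When $J_i=0$, give $0$ weight $1-1/T$, and give $j\ne0$ weight $e^{-|j|-1}/T$. In both cases the weights sum to at most one. So by \eqref{eq:combpar} and \eqref{eq:N},
\[
H(N_i|J_i)\le p+\E|N_i|+\frac2T+(1+\ln T)\frac{\E|\Delta_i|}{T\nu}\le3p+\frac{4p\,\E|\Delta_i|}\nu .
\]
By \eqref{eq:l1}, the sum over $i$ is $O(pm)=O(\kappa R)$.

\emph{The estimate and its margin.} Put
\[
\hat d=\frac\nu p\sum_ix_iN_i,\qquad V=\sum_i\min(|N_i|,k)^2,\qquad w=\frac\nu p\left(\gamma V+\frac t\gamma\right).
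\]
By \eqref{eq:N}, $\min(|N_i|,k)^2\le|N_i|\big(1+\min(|\Delta_i|/\nu,k)\big)$. Using $k\nu\le2\lambda$, Proposition~\ref{prop:close} and \eqref{eq:l1}, we obtain
\[
\E V\le\frac p\nu\,\E\|\Delta\|_1+\frac p{\nu^2}\,\E\sum_i\min(\Delta_i^2,2\lambda|\Delta_i|)=O(pm).
\]
Since $m\nu=A\sqrt{m/R}$ and $t=O(L)$,
\[
\E w=O\left(m\nu\sqrt{\frac t{pm}}\right)=O\left(A\sqrt{\frac{mL}{\kappa R^2}}\right)=O(\kappa A).
\]

\emph{The error.} Condition on $(a,b,U)$. Each full period contains exactly $k$ thresholds, so
\[
|N_i|=k\left\lfloor\frac{|\Delta_i|}{T\nu}\right\rfloor+r_i,\qquad 0\le r_i\le\min(|N_i|,k),
\]
and only $r_i$ is random. Fix a sign $\pm$ and put $y_i=\pm\gamma x_i\sgn(\Delta_i)r_i$. Then $|y_i|\le1/2$. In this range $e^{y-y^2}\le1+y$, an inequality used for data-dependent bounds in \cite{CMS}. Hence
\[
\E\exp(y_i-\E y_i-y_i^2)\le(1+\E y_i)e^{-\E y_i}\le1 .
\]
We have $\sum_i(y_i-\E y_i)=\pm(\gamma p/\nu)(\hat d-d)$ and $\sum_iy_i^2\le\gamma^2V$. Multiplying over $i$ and adding the two signs gives
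\[
\E\exp\left(\frac{\gamma p}\nu\big(|\hat d-d|-w\big)\right)\le2e^{-t}.
\]
The first bound in \eqref{eq:conf} follows from Markov's inequality. The second follows from $y^+\le e^y$, because $2e^{-t}\nu/(\gamma p)\le t\nu/(\gamma p)\le w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Append the message of Proposition~\ref{prop:comb}, and let Alice use the cut $x^{(\ell)}$ with
\[
\ell=\sgn(\hat d)\,(|\hat d|-w)^+ .
\]
If $|\hat d-d|\le w$, then $\ell$ lies between $0$ and $d$, and $|d-\ell|\le2w$. Lemma~\ref{lem:adjust} gives $2\alpha'\ge\varphi(d)-4w$. Otherwise, since $|d|\le2\varphi(d)$,
\[
2\alpha'\ge-|\ell|\ge-2\varphi(d)-\big(|\hat d-d|-w\big)^+ .
\]
In both cases,
\[
2\alpha'\ge\varphi(d)\big(1-3\cdot\ind{|\hat d-d|>w}\big)-4w-\big(|\hat d-d|-w\big)^+ .
\]
The number $\varphi(d)$ is a function of $(a,b,U)$. Put
\[
\Psi=\frac12\E\varphi(d)=\E\frac{|\alpha+\beta|}{1+2\beta},
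\]
where $\alpha$ and $\beta$ belong to the selfish strategy. By \eqref{eq:conf} and Lemma~\ref{lem:share},
\[
(1-6e^{-t})\Psi-\frac52\E w\le\E\alpha'\le A+O(\lambda\kappa R)=A+O(\kappa A).
\]
With $z=R^2/m$ we have $6e^{-t}\le0.3/(2+z)$. Also $\kappa^3=L/z\ge(2+z)^{-3}$. Thus $6e^{-t}\le\min(0.15,\kappa)$, and we conclude that
\begin{equation}\label{eq:key}
\Psi-A\le O(\kappa A).
\end{equation}

Since $\beta\le1/2$, we have $\Psi\ge(A+B)/2$. Together with \eqref{eq:key}, this gives $B-A\le O(\kappa A)$.

Now suppose that $a_i\ge\eta b_i$ for all $i$. Bob's piece is worth $1/2+\beta$ to him and $1/2-\alpha$ to Alice, so $1-2\alpha\ge\eta(1+2\beta)$. Therefore
\[
\Psi-A\ge\E\left[\frac{\alpha+\beta}{1+2\beta}-\alpha\right]=\E\,\frac{\beta(1-2\alpha)}{1+2\beta}\ge\eta B,
\]
and \eqref{eq:key} gives the second claim. \qed

\subsection{Proof of Corollary~\ref{cor:law}}

The first claim of (a) follows from Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:upper} with $\eta=1/2$. If $R\le\sqrt m$, then $\kappa\ge(\ln2)^{1/3}$, so the bound $B/A\le1+C\kappa$ for arbitrary priors is also $O(\kappa)$.

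For (b), the prior of Theorem~\ref{thm:lower}(b) has $R_{eq}\ge c\sqrt m$. In the other direction,
\[
\kappa(m,C_1\sqrt m)=\left(\frac{\ln(2+C_1^2)}{C_1^2}\right)^{1/3},
\]
which is at most $1/(2C)$ for a sufficiently large constant $C_1$. For large $m$ we have $C_1\sqrt m\le m/\ln^2m$. Theorem~\ref{thm:upper} then shows that, under any comparable prior, every strategy that is selfish at a rate $R'\ge C_1\sqrt m$ has $B\le A$. \qed

\begin{thebibliography}{99}
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Annals of Probability}, vol.~4, pp.~925--939, 1976.
\bibitem{AMS} N.~Alon, Y.~Matias and M.~Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{Journal of Computer and System Sciences}, vol.~58, pp.~137--147, 1999.
\bibitem{BT} S.~J. Brams and A.~D. Taylor, \emph{Fair Division: From Cake-Cutting to Dispute Resolution}. Cambridge University Press, 1996.
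\bibitem{BHPSW} S.~Br\^anzei, M.~Hajiaghayi, R.~Phillips, S.~Shin and K.~Wang, ``Dueling over dessert, mastering the art of repeated cake cutting,'' arXiv:2402.08547, 2024.
\bibitem{BN} S.~Br\^anzei and N.~Nisan, ``Communication complexity of cake cutting,'' arXiv:1709.09876, 2017.
\bibitem{BP} S.~Br\^anzei and R.~Phillips, ``Dueling over multiple pieces of dessert,'' arXiv:2602.11486, 2026.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol.~66, pp.~321--352, 2007.
\bibitem{Crawford} V.~P. Crawford, ``A game of fair division,'' \emph{Review of Economic Studies}, vol.~44, pp.~235--247, 1977.
\bibitem{DG} P.~Delgosha and A.~Gohari, ``Information theoretic cutting of a cake,'' arXiv:1205.4144, 2012.
\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz, ``Communication complexity of estimating correlations,'' arXiv:1901.09100, 2019.
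\bibitem{LT} M.~Le~Treust and T.~Tomala, ``Persuasion with limited communication capacity,'' arXiv:1711.04474, 2017.
\bibitem{MST} P.~Mayekar, A.~T. Suresh and H.~Tyagi, ``Wyner--Ziv estimators: Efficient distributed mean estimation with side information,'' arXiv:2011.12160, 2020.
\bibitem{McAfee} R.~P. McAfee, ``Amicable divorce: Dissolving a partnership with simple mechanisms,'' \emph{Journal of Economic Theory}, vol.~56, pp.~266--293, 1992.
\bibitem{TZ} J.~Tucker-Foltz and R.~Zeckhauser, ``Playing divide-and-choose given uncertain preferences,'' \emph{Management Science}, vol.~71, no.~8, pp.~6902--6924, 2025.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Transactions on Information Theory}, vol.~22, pp.~1--10, 1976.
\end{thebibliography}

\end{document}
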